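# The Basin of Feasibility of Sequential Penalized Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential penalized semidefinite programming seeks a feasible point of a non-convex quadratically-constrained quadratic program (QCQP) by repeatedly solving a penalized $r\times r$ relaxation, each time centered at the previous solution. Existing guarantees cover only initial points from which the first round already succeeds. We ask how much farther away the procedure can start when it is allowed to iterate. For QCQPs in $n$ variables, the largest normalized distance from which it always reaches feasibility is of exact order $1/\sqrt{\ln(en/r)}$. If all constraints are equalities and $r$ is fixed, the exact order is $1/\ln\ln n$. For $r=2$, earlier guarantees for relaxations of this kind reached order $n^{-1/2}$. The positive results come with an explicit penalty parameter and a bound on the number of rounds. The matching counterexamples fail on open sets of initial points, for every penalty parameter.

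**Keywords:** Semidefinite programming · Non-convex optimization · Proximal point method · Basin of attraction

## 1 Introduction

Semidefinite programming (SDP) relaxations of a QCQP are expensive at large scale, so positive semidefiniteness is often imposed only on $r\times r$ principal submatrices. The solution of such a relaxation need not be feasible for the QCQP. Madani, Kheirandishfard, Lavaei and Atamtürk [1] address this with a penalty centered at an initial point $\hat x$, and they iterate by moving the center to the latest solution.

Their analysis involves the normalized distance $\theta=\|P\|d/s$. Here $d$ is the distance from $\hat x$ to the feasible set, $s$ is the least singular value of a constraint Jacobian, and $\|P\|$ measures the curvature of the constraints. Theorem 2 of [1] states that one round gives a feasible point if the penalty is large and $2\theta<[1+\binom{n-1}{r-1}]^{-1}$. For $r=2$ this reads $\theta<1/(2n)$. Later work on the parabolic relaxation [2] gives a one-round condition of worst-case order $n^{-1/2}$ and proves convergence from feasible starts. One-round results for the full SDP appear in [3].

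In the experiments of [1], however, feasibility often arrives only after several rounds. None of these results quantifies what those rounds achieve.

### 1.1 Contributions

We determine the worst-case radius of the basin from which the sequential procedure becomes feasible.

- For general QCQPs it is $\Theta(1/\sqrt{\ln(en/r)})$, uniformly in $2\le r\le n$.
- For equality-constrained QCQPs and fixed $r$ it is $\Theta(1/\ln\ln n)$.

Iteration therefore removes the polynomial loss caused by small blocks, but it cannot make the radius independent of the dimension.

The procedure is a proximal point method for a weakly convex function. General local theories for such problems use a sharpness constant [4] or a lower bound on the slope [5]. Both can be polynomially small in $n/r$ here (Example 1), so they do not give logarithmic radii.

Several ideas come from elsewhere. Path lengths of order $\sqrt{\log(\text{condition number})}$ were found for convex quadratics by Gupta, Balakrishnan and Ramdas [6]. Our first counterexample rotates through successive coordinate planes, as do the convex examples of Baillon [7] and Hundal [8], with a quadratic term added so that each rotation moves outward. For equalities we adapt Bruck's argument for even convex functions [9] and the dyadic chaining of Rademacher and Menshov [10]. The second counterexample uses the logarithmic growth of triangular truncations of Hilbert-type matrices [11].

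### 1.2 Notations

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_*$ the nuclear norm. The vectors $e_j$ form the standard basis. The cone $\mathcal C_r$ consists of the symmetric matrices whose $r\times r$ principal submatrices are positive semidefinite, and $\mathcal C_r^*$ is its dual. Throughout, $2\le r\le n$ and
$$L=\ln(en/r).$$
The letters $c,C$ and the constants in $O(\cdot)$ are positive and absolute.

### 1.3 Outline

Section 2 recalls the procedure. Section 3 states the results and proves the guarantees. Section 4 constructs the counterexamples, and Section 5 concludes.

## 2 Preliminaries

Consider the QCQP
$$\text{minimize } q_0(x)\quad\text{s.t.}\quad q_j(x)\le0\ \ (j\in\mathcal I),\qquad q_j(x)=0\ \ (j\in\mathcal E),$$
where $q_j(x)=x^\top A_jx+2b_j^\top x+c_j$ and the feasible set $\mathcal F\subseteq\mathbb R^n$ is non-empty. Let $q$ be the vector of constraint functions and $J$ its Jacobian. Put $P(\lambda)=\sum_{j\in\mathcal I\cup\mathcal E}\lambda_jA_j$ and $\mathcal A(Y)=(\langle A_j,Y\rangle)_{j\in\mathcal I\cup\mathcal E}$. The *pencil norm* $\|P\|=\max_{\|\lambda\|=1}\|P(\lambda)\|$ is assumed positive. It satisfies
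$$\|\mathcal A(uv^\top)\|\le\|P\|\|u\|\|v\|,\qquad \|J(x)-J(x')\|\le2\|P\|\|x-x'\|.$$

**Definition 1 (Normalized Distance).** Let $\hat x$ be at distance $d>0$ from $\mathcal F$. Its quasi-binding set is
$$\mathcal B=\mathcal E\cup\{j\in\mathcal I:\ q_j(\hat x)+20d\|\nabla q_j(\hat x)\|+(20d)^2\|A_j\|\ge0\}.$$
Define $s=\min_{\|\mu\|=1}\|J_{\mathcal B}(\hat x)^\top\mu\|$ and $\theta(\hat x)=\|P\|d/s\in(0,\infty]$.

The definition in [1] has $d$ in place of $20d$. We use a wider margin because later iterates may leave the ball of radius $d$ around $\hat x$. The two definitions agree for equality-constrained problems and on all our counterexamples.

### 2.1 Penalized relaxation

With $Y=X-xx^\top$, the penalized SDP of [1] is
$$
\begin{aligned}
\text{minimize}\quad& q_0(x)+\langle A_0,Y\rangle+\eta\,(\operatorname{tr}Y+\|x-\hat x\|^2)\\
\text{s.t.}\quad& q_j(x)+\langle A_j,Y\rangle\le0\quad(j\in\mathcal I),\\
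& q_j(x)+\langle A_j,Y\rangle=0\quad(j\in\mathcal E),\qquad Y\in\mathcal C_r .
\end{aligned}\tag{1}
$$
It is convex in $(x,X)$. It is *tight* if it has a unique solution and that solution has $Y=0$, in which case $x\in\mathcal F$.

**Algorithm 1** [1]. Fix $\eta>0$ and $x^{(0)}$. In round $k=1,2,\dots$, let $(x^{(k)},Y^{(k)})$ be any optimal solution of (1) with $\hat x=x^{(k-1)}$.

We need two properties of $\mathcal C_r$, which are proved in Appendix A.

**Lemma 1.** *Let $\kappa_{n,r}=\max\{\|Y\|_*: Y\in\mathcal C_r,\ \operatorname{tr}Y=1\}$. Then*
$$\max\{1,\ c\sqrt{n/(rL)}\}\le\kappa_{n,r}\le\sqrt{n/(r-1)}.$$
*Moreover, $Y\in\mathcal C_r$ implies $r\operatorname{Diag}(Y)-Y\in\mathcal C_r$, where $\operatorname{Diag}(Y)$ is the diagonal part of $Y$.*

## 3 Sequential penalized SDP

### 3.1 Theoretical analysis

Write $\kappa=\kappa_{n,r}$, and let $d,s,\theta$ refer to $x^{(0)}$. The guarantees hold for every $\eta>0$ such that
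$$\eta\ge10^4\max\{\kappa,1/\theta\}\left(2\|A_0\|+\|P\|\,\|\nabla q_0(x^{(0)})\|/s\right).\tag{2}$$

**Theorem 1.** *Assume (2) and $\theta\le10^{-3}/\sqrt L$. Then Algorithm 1 has a tight round among its first $1+80\kappa\theta$ rounds. The first tight round returns a feasible point within distance $6d$ of $x^{(0)}$.*

**Theorem 2.** *If $\mathcal I=\emptyset$, the same conclusion holds under (2) and*
$$\theta\le\frac{10^{-4}}{r(1+\ln L)}.$$

Both proofs are in Section 3.2. The next theorem, proved in Section 4, shows that the dependence on $n$ is optimal in both cases.

**Theorem 3.** *For all $2\le r\le n$ there are a feasible QCQP in $n$ variables and a non-empty open set of initial points from which, for every $\eta>0$, all iterates of Algorithm 1 are infeasible. They can be chosen to satisfy either of the following:*

*(a) $\theta\le C/\sqrt L$ on the open set;*

*(b) $\mathcal I=\emptyset$ and $\theta\le C/(1+\ln L)$ on the open set.*

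The factor $\kappa\theta$ in the number of rounds is also needed.

**Example 1.** Let $r<n$. Choose $H$ with $\|H\|=1$ and $\langle H,Y\rangle=\kappa_{n-1,r}$ for some trace-one $Y\in\mathcal C_r$ of order $n-1$. Take $q_0=0$ and the constraints $x_1=\zeta^\top H\zeta$ and $\zeta=0$, where $\zeta\in\mathbb R^{n-1}$. At $(\theta,0)$ we have $\|P\|=s=1$. A round minimizes $|x_1|/\kappa_{n-1,r}+(x_1-\hat x_1)^2$, so feasibility takes at least $2\kappa_{n-1,r}\theta$ rounds.

### 3.2 Proof of theorems

Rescale the variables, and the constraints by a common factor, so that $\|P\|=s=1$. Then $d=\theta\le10^{-3}$. Up to a positive factor, round $k$ minimizes
$$f(x)+\langle I+F,Y\rangle+\|x-x^{(k-1)}\|^2,$$
where $f$ is quadratic with Hessian $2F$. Condition (2) becomes
$$\varepsilon:=\|\nabla f(x^{(0)})\|+2\|F\|\le10^{-4}\min\{d,1/\kappa\}.$$
Hence $\|\nabla f\|\le\varepsilon$ within distance $1$ of $x^{(0)}$, and $|\langle F,Y\rangle|\le10^{-4}\operatorname{tr}Y$ on $\mathcal C_r$.

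Let $z$ be a feasible point nearest to $x^{(0)}$, and define
$$\Delta_k=x^{(k-1)}-x^{(k)},\qquad \delta_k=\|\Delta_k\|,\qquad \rho_k=\|x^{(k)}-z\|,$$
$$v_k=\langle I+F,Y^{(k)}\rangle,\qquad w_k=v_k+\delta_k^2/2 .$$
The first lemma shows that a short step forces tightness.

**Lemma 2.** *Suppose $\rho_{k-1}\le2d$. Then round $k$ has a solution. Every solution satisfies $\delta_k\le3d$ and $w_k\le5d^2$, and has a multiplier $\lambda=\lambda^{(k)}$ with*
$$2\Delta_k-\nabla f(x^{(k)})=J(x^{(k)})^\top\lambda,\qquad \lambda^\top q(x^{(k)})=v_k,\qquad \Lambda_k:=I+F+P(\lambda)\in\mathcal C_r^*.\tag{3}$$
*If the round is not tight, then $\delta_k\ge1/(20\kappa)$, $\|\lambda_{\mathcal B}\|\le9\delta_k$, and*
$$\rho_k^2+w_k\le\rho_{k-1}^2+225d^2\delta_k+5d\varepsilon.\tag{4}$$

*Proof.* The objective is coercive on $\mathbb R^n\times\mathcal C_r$, so a solution $(x,Y)$ exists. Comparison with $(z,0)$ gives
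$$v_k+\delta_k^2\le4d^2+2\varepsilon d+\varepsilon\delta_k+\varepsilon\delta_k^2 .$$
Thus $\delta_k\le3d$, $w_k\le5d^2$, $\rho_k\le5d$ and $\|x-x^{(0)}\|\le6d$. At every $x'$ within $6d$ of $x^{(0)}$, Definition 1 and Taylor expansion give
$$\|J_{\mathcal B}(x')^\top\mu\|\ge\tfrac12\|\mu\|\ \text{ for all }\mu,\qquad q_j(x')+14d\|\nabla q_j(x')\|<0\ \text{ for }j\notin\mathcal B.\tag{5}$$

By (5) and the implicit function theorem, for small $t>0$ there is $x'$ near $z$ with $q_{\mathcal B}(x')+t\mathcal A_{\mathcal B}(I)=q_{\mathcal B}(z)$. Then $(x',tI)$ is feasible and strictly satisfies the conic constraint. The other constraints are affine in $(x,X)$, so a Lagrange multiplier $\lambda$ with $\lambda_{\mathcal I}\ge0$ exists [13, Theorem 28.2]. Minimization of the Lagrangian over $\mathbb R^n\times\mathcal C_r$, together with complementary slackness, gives (3).

Split $\lambda=\mu+\nu$ into its parts on and off $\mathcal B$. Put $a=J(x)^\top\mu$ and $b=J(x)^\top\nu$. Expanding $\mu^\top q(z)\le0$ around $x$ and using (5) gives
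$$\mu^\top q(x)\le a^\top(x-z)+\|\mu\|\rho_k^2\le7d\|a\|,\qquad \nu^\top q(x)\le-14d\|b\|.\tag{6}$$
The two left sides sum to $v_k\ge0$, so $\|b\|\le\|a\|/2$. Therefore
$$\|\mu\|\le2\|a\|\le4\|a+b\|\le8\delta_k+4\varepsilon .$$

Suppose $\|\mu\|<1/(2\kappa)$. Then
$$\tfrac12\operatorname{tr}Y\le v_k\le\mu^\top q(x)=-\langle P(\mu),Y\rangle\le\kappa\|\mu\|\operatorname{tr}Y,$$
so $Y=0$. By (5) and complementary slackness, $\nu=0$. Since $\|F+P(\mu)\|<1/\kappa$, the Lagrangian has a unique minimizer on $\mathbb R^n\times\mathcal C_r$, and the round is tight.

A non-tight round thus has $8\delta_k+4\varepsilon\ge1/(2\kappa)$, which gives the bounds on $\delta_k$ and $\mu$. Finally, (6) implies $v_k\le(a+b)^\top(x-z)+225d^2\delta_k$. Combining this with $2\Delta_k^\top(x-z)=\rho_{k-1}^2-\rho_k^2-\delta_k^2$ proves (4). ∎

Call $T\ge1$ *admissible* if rounds $1,\dots,T$ are not tight and $\rho_k\le2d$ for all $k<T$. For an interval $\mathcal K\subseteq\{1,\dots,T\}$ write $W(\mathcal K)=\sum_{k\in\mathcal K}w_k$, and let $W=W(\{1,\dots,T\})$.

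**Lemma 3.** *If $T$ is admissible, every such interval satisfies*
$$|\mathcal K|\le40\kappa\sqrt{W(\mathcal K)},\qquad \sum_{k\in\mathcal K}\delta_k\le2\sqrt{L\,W(\mathcal K)}.$$

*Proof.* Let $k<T$. The solution of round $k$ is feasible in round $k+1$, so $v_{k+1}+\delta_{k+1}^2\le v_k+\varepsilon\delta_{k+1}$. As $\varepsilon\le\delta_{k+1}/2$,
$$w_{k+1}\le w_k-\delta_k^2/2.$$
Hence $w_k\ge(T-k+1)/(800\kappa^2)$ for all $k\le T$. Summing over $\mathcal K$ gives the first bound. Also $\delta_k^2/w_k\le2\ln(w_k/w_{k+1})$ for $k<T$, and $w_1/w_T\le4000d^2\kappa^2\le2n/r$. Therefore
$$\sum_{k=1}^T\delta_k^2/w_k\le2+2\ln(2n/r)\le4L.$$
The Cauchy–Schwarz inequality gives the second bound. ∎

For both theorems it suffices to prove that every admissible $T$ satisfies
$$\rho_T^2+W/2\le2d^2.\tag{7}$$
Indeed, (7) gives $\rho_T\le2d$, so admissibility persists until the first tight round. It also gives $T\le80\kappa d$ by Lemma 3. Lemma 2 then bounds the distance to the first tight solution.

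*Proof of Theorem 1.* Sum (4) and apply Lemma 3:
$$\rho_T^2+W\le d^2+\big(450d\sqrt L+200\varepsilon\kappa\big)d\sqrt W\le d^2+d\sqrt W\le\tfrac32d^2+\tfrac12W.\qquad∎$$

This proof adds the curvature errors in absolute value. For equalities they largely cancel, as the next lemma will show. Call an interval $\mathcal K=\{i+1,\dots,j\}$ *controlled* if
$$\|x^{(i)}-x^{(j)}\|^2\le4rW(\mathcal K).$$

**Lemma 4.** *Let $T$ be admissible, and suppose all proper subintervals of $\mathcal K=\{i+1,\dots,j\}$ are controlled. If $\phi$ is a $1$-Lipschitz map into $\mathbb R^n$, defined on the iterates, then*
$$\Big|\sum_{k\in\mathcal K}\Delta_k^\top\big(\phi(x^{(k)})-\phi(x^{(j)})\big)\Big|\le8r(1+\ln L)\,W(\mathcal K).$$

*Proof.* Put $t_k=W(\{k+1,\dots,j\})/W(\mathcal K)\in[0,1)$. At level $l$, partition $\mathcal K$ into intervals according to the value of $\lfloor2^lt_k\rfloor$. Let $\pi_l(k)$ be the last index of the cell containing $k$, so that $\pi_0(k)=j$. We telescope through $\phi(x^{(\pi_l(k))})$ for $l=0,\dots,p$, where $p=\lceil\log_2(4L)\rceil$.

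From one level to the next, a cell either stays whole and contributes zero, or splits into consecutive intervals $\mathcal K',\mathcal K''$. In the latter case its contribution has absolute value
$$\Big|\Big(\sum_{k\in\mathcal K'}\Delta_k\Big)^{\!\top}\big(\phi(x^{(\max\mathcal K')})-\phi(x^{(\max\mathcal K'')})\big)\Big|\le4r\sqrt{W(\mathcal K')W(\mathcal K'')}\le2rW(\mathcal K'\cup\mathcal K'').$$
The $p$ levels thus contribute at most $2rpW(\mathcal K)$.

At the last level, $\|x^{(k)}-x^{(\pi_p(k))}\|^2\le4r2^{-p}W(\mathcal K)$. By Lemma 3 the remainder is at most $2\sqrt r\,W(\mathcal K)$. The claim follows from $p+1\le4(1+\ln L)$. ∎

*Proof of Theorem 2.* Let $T$ be admissible. The iterates up to round $T$ lie in the ball $\mathcal D$ of radius $5d$ around $z$. Let $S_0$ be the pseudoinverse of $J(x^{(0)})$. On $\mathcal D$, the matrix $S(x)=S_0(J(x)S_0)^{-1}$ is a right inverse of $J(x)$, has norm at most $2$, and is $8$-Lipschitz. For $y\in\mathcal D$ define
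$$\phi_y(x)=S(x)\,\mathcal A\big((x-y)(x-y)^\top\big).$$
This map is $41d$-Lipschitz on $\mathcal D$ and satisfies $\|\phi_y(x)\|\le2\|x-y\|^2$.

Expand $\lambda^{(k)\top}q(y)$ around $x^{(k)}$. The quadratic term equals $\lambda^{(k)\top}J(x^{(k)})\phi_y(x^{(k)})$, so (3) gives
$$\|x^{(k-1)}-y\|^2-\|x^{(k)}-y\|^2=\delta_k^2+v_k-\lambda^{(k)\top}q(y)+2\Delta_k^\top\phi_y(x^{(k)})+\varepsilon_k,\tag{8}$$
where $|\varepsilon_k|\le2\varepsilon\|x^{(k)}-y\|$. When Lemma 4 is applied to $2\phi_y$, its bound becomes $656dr(1+\ln L)W(\mathcal K)\le W(\mathcal K)/4$.

We show by induction on length that every interval $\mathcal K=\{i+1,\dots,j\}$ is controlled. For $k\le j$, Lemma 1 and $\Lambda_k\in\mathcal C_r^*$ give
$$-\lambda^{(k)\top}q(x^{(j)})=\langle P(\lambda^{(k)}),Y^{(j)}\rangle\le\langle\Lambda_k,Y^{(j)}\rangle\le r\langle\Lambda_k,\operatorname{Diag}(Y^{(j)})\rangle\le2rv_j\le2rw_k .$$
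The first equality uses $\mathcal I=\emptyset$, and we also used $\|\Lambda_k\|\le1+\varepsilon+27d$. By the induction hypothesis, $\|x^{(k)}-x^{(j)}\|\le2\sqrt{rW(\mathcal K)}$ for $k\in\mathcal K$. Sum (8) over $\mathcal K$ with $y=x^{(j)}$, noting that $\phi_y(y)=0$. Lemmas 3 and 4 give
$$\|x^{(i)}-x^{(j)}\|^2\le\big(3r+\tfrac14+160\varepsilon\kappa\sqrt r\big)W(\mathcal K)\le4rW(\mathcal K).$$

Now sum (8) over all rounds with $y=z$, for which $q(z)=0$:
$$\rho_T^2+W\le d^2+\tfrac14W+2\|x^{(0)}-x^{(T)}\|\,\|\phi_z(x^{(T)})\|+10\varepsilon dT .$$
The third term is at most $600d^3$. The fourth is at most $0.04d\sqrt W\le W/4+0.002d^2$. This proves (7). ∎

## 4 Worst-case instances

All instances have $q_0=0$, so $\eta$ has no effect. The local notation of Section 3.2 is no longer in force. We first treat bounded $n/r$.

**Example 2.** Impose $x_1^2=1$ and $x_1=x_2^2-\frac12$, and leave any other variables free. If $\hat x_1<0$ and $|\hat x_2|<\frac12$, a round minimizes $(1-2\hat x_1)x_1-2\hat x_2x_2$ subject to $|x_1|\le1$ and $x_1\ge x_2^2-\frac12$. It returns $x_2=\hat x_2/(1-2\hat x_1)$ and $x_1=x_2^2-\frac12$. This open region is therefore invariant, and it contains no feasible point. Near $(-\frac12,\frac14)$ we have $\theta=O(1)$.

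### 4.1 Reduction to a proximal iteration

A *model of size $K$* consists of a quadratic map $g:\mathbb R^m\to\mathbb R^m$, with $m\ge2$, and a function $h(y)=\max_{a\in\mathcal H}a^\top y$. The linear forms $a^\top y$ are its *pieces*. For an absolute constant $C_0\ge1$, we require:

- $g(0)=0$, $\sigma_{\min}(Dg(0))\ge2/5$, and $g$ has pencil norm at most $C_0$;
- $\|a\|\le1/(2C_0m|\mathcal H|)$ for all $a\in\mathcal H$;
- $K\ge\max\{2^m,|\mathcal H|\}$ and $h(y)\ge\|y\|_1/K$ for all $y$.

Its proximal sequence is
$$x^{(k)}=\arg\min_x\ h(g(x))+\|x-x^{(k-1)}\|^2 .$$
The objective is strongly convex, so $x^{(k)}$ depends continuously on $x^{(k-1)}$. With $h_k=h(g(x^{(k)}))$ and $\delta_k=\|x^{(k)}-x^{(k-1)}\|$, we have
$$x^{(k-1)}-x^{(k)}=Dg(x^{(k)})^\top\lambda^{(k)},\qquad h_k+\delta_k^2\le h_{k-1}.\tag{9}$$
Here $2\lambda^{(k)}$ is a convex combination of the pieces that are *active* in round $k$, meaning that they attain the maximum at $g(x^{(k)})$.

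A point *stalls* if every proximal sequence starting in some neighborhood of it has $h_k\ge1/K$ for all $k$.

**Lemma 5.** *Suppose $x^{(0)}$ stalls, $\|x^{(0)}\|\le1/(40C_0)$, and $n\ge CrK^9$. Then some feasible QCQP in $n$ variables has a non-empty open set of initial points, with $\theta=O(\|x^{(0)}\|)$, from which all iterates of Algorithm 1 are infeasible. If $h(y)=\max_j\omega_j|y_j|$, only equality constraints are needed.*

*Proof.* By Lemma 1 there is $n'=O(rK^8)$ with $\kappa':=\kappa_{n',r}\ge4K^2$. Choose $H$ and $Y_*\in\mathcal C_r$ of order $n'$ with $\|H\|=\operatorname{tr}Y_*=1$ and $\langle H,Y_*\rangle=\kappa'$.

Use variables $(x,\zeta)$, where $\zeta\in\mathbb R^{n-m}$, and impose $\zeta=0$. To each block $\zeta'$ of $n'$ coordinates associate the form $\psi=\zeta'^\top H\zeta'$. In (1) it becomes $\psi=\langle H,Y'\rangle$, where $Y'$ is the corresponding diagonal block of $Y$. Thus $\operatorname{tr}Y'\ge|\psi|/\kappa'$, and any $\psi\ge0$ is attained with equality by $Y'=\psi Y_*/\kappa'$.

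Likewise $g(x)$ becomes $\bar g=g(x)+\mathcal A_g(Y_0)$, where $Y_0$ is the $x$-block of $Y$ and $\mathcal A_g$ is the map $\mathcal A$ for $g$. Since $\|Y_0\|_*\le\sqrt m\operatorname{tr}Y_0$ by Lemma 1, the bound on the pieces gives
$$h(g(x))\le h(\bar g)+\operatorname{tr}Y_0 .\tag{10}$$

*General case.* Take $2m$ disjoint blocks with forms $\psi^+,\psi^-\in\mathbb R^m$, and put $\tau=1/\sqrt{\kappa'}\le1/(2K)$. Impose
$$g(x)=\tau(\psi^+-\psi^-),\qquad a^\top(\psi^+-\psi^-)-\tau\sum_j(\psi_j^++\psi_j^-)\le1\quad(a\in\mathcal H).$$
Multiplying the relaxed inequalities by $\tau$ and using (10) gives $\operatorname{tr}Y\ge h(g(x))-\tau$.

This bound is attained whenever $h(g(x))\ge1/K$. Indeed, then $h(g(x))-\tau\ge\tau\|g(x)\|_1$. We can therefore choose $\psi^\pm\ge0$ with difference $g(x)/\tau$ and total sum $(h(g(x))-\tau)/\tau^2$, and take $Y$ block diagonal with $Y_0=0$.

*Weighted maximum norm.* Take one block for each vertex $v$ of the box $\{h\le1\}$, noting that $\|v\|\le K$. Impose $g(x)=\sum_v\psi_v\,v/\kappa'$. By (10), $\operatorname{tr}Y\ge h(g(x))$. Equality is attained by writing $g(x)$ as $h(g(x))$ times a convex combination of vertices.

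In both cases, Algorithm 1 started near $(x^{(0)},0)$ has $\zeta=0$ from round 1 on, and its $x$-part is exactly the proximal sequence. The feasible set is $g^{-1}(0)\times\{0\}$, so no iterate is feasible.

The pencil is block diagonal, and its $\zeta$-blocks have norm at most $1$, so $\|P\|\le C_0$. At $(x^{(0)},0)$ we have $d\le\|x^{(0)}\|$. Each inequality has slack $1$ and zero gradient there, so none is quasi-binding. Hence $s\ge2/5-2C_0\|x^{(0)}\|>1/3$. By continuity, $\theta\le4C_0\|x^{(0)}\|$ nearby. ∎

Both models below move away from the origin and then become caught behind the barrier
$$\chi(u,w)=\frac{(w+\sigma)^2-(u-2\sigma)^2+3\sigma^2}{2\sigma},$$
where $\sigma>0$ is a small absolute constant. We have $\chi(0,0)=0$ and $\nabla\chi(0,0)=(2,1)$. Moreover,
$$\chi\ge\sigma\quad\text{and}\quad\partial_u\chi=-(u-2\sigma)/\sigma\le0\qquad\text{for }2\sigma\le u\le3\sigma.\tag{11}$$
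We take $C_0=1+1/(2\sigma)$. Once $\sigma$ is fixed, $M$ denotes a sufficiently large even integer and $\varepsilon=4^{-M}$.

### 4.2 General constraints

Let $\sigma=1/100$, $2\le N\le M/100$, and $\omega_j=8^{-M(j+2)}$. With the convention $x_0=y_0=0$, define
$$g_j(x)=x_j+x_{j-1}^2\quad(1\le j\le N),\qquad g_{N+1}(x)=\chi(x_N,x_{N+1}).$$
For $0\le j<N$, the pieces of *stage $j$* are
$$\omega_j2^l\big[(1-l/M)y_j-(l/M)y_{j+1}\big],\qquad l=0,\dots,M.$$
The pieces of stage $N$ are $\pm\omega_N2^My_{N+1}$ and $\omega_Ny_N$. Then $h(y)\ge\omega_j|y_j|$ for $j\le N$, and $h(y)\ge\omega_N|y_{N+1}|$. This is a model of size $K=8^{M^2}$.

Start at $x^{(0)}=(1000/M)e_1$. Since $h_0\le2^M\omega_1\le\varepsilon^2$, all steps have length at most $\varepsilon$.

Let $k_j+1$ be the first round with an active piece of stage at least $j$. Say that *phase $j$ opens with amplitude $\rho$* if $x^{(k_j)}$ has $j$th coordinate $\rho$, its later coordinates vanish, and $h_k\le2^M\omega_j$ for all $k>k_j$. Phase 1 opens at $k_1=0$ with amplitude $1000/M$.

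**Lemma 6.** *If phase $j<N$ opens with amplitude $\rho\in[1000/M,\,3\sigma]$, then phase $j+1$ opens with an amplitude in $[\rho+\rho^2/4,\ 1.5\rho]$. This amplitude is the same for all $N>j$.*

*Proof.* Consider a round $k_j<k\le k_{j+1}$, with new iterate $x$ and $y=g(x)$. We have $|y_i|\le2^M\omega_j/\omega_{j-1}=\varepsilon$ for $i<j$. Induction on $i$ gives $|x_i|\le2\varepsilon$ for $i<j$.

Write $(u,w)=(x_j,x_{j+1})$, and mark the previous iterate by a superscript minus. By (9), the coordinates after $j+1$ remain zero, and
$$u-u^-=-\alpha+2\beta u+\beta',\qquad w-w^-=\beta,$$
with $\alpha,\beta,\beta'\ge0$. Here $\alpha e_j-\beta e_{j+1}$ is the stage-$j$ part of $\lambda^{(k)}$, and $\beta'$ comes from stage $j-1$. Active pieces are non-negative, so
$$\beta'>0\ \Rightarrow\ u\le M\varepsilon,\qquad\quad \beta>0\ \Rightarrow\ w\le M\max\{y_j,0\}.\tag{12}$$

*The rotation.* Consider these rounds up to and including the first with $u\le\rho/(2M)$. In them $u>M\varepsilon$, so $\beta'=0$ and $y_{j+1}>0$. An active stage-$j$ piece therefore has $l<M$. Comparing it with piece $l+1$ gives
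$$0\le\alpha y_j-\beta y_{j+1}\le2(\alpha+\beta)(y_j+y_{j+1})/M .$$
For $E=u^2+w^2$, direct expansion yields
$$E-E^-=2\beta u^2-2(\alpha y_j-\beta y_{j+1})+2\alpha x_{j-1}^2-(u-u^-)^2-(w-w^-)^2 .$$

Assume inductively that $E\le2\rho^2$ at all earlier iterates of the phase. Then $\sqrt E\le1.5\rho$ and $y_j+y_{j+1}\le2.25\rho$, so
$$|E-E^--2\beta u^2|\le10(\alpha+\beta)\rho/M.$$
Summing from the start of the phase, $\sum\beta=w\le1.5\rho$ and $\sum\alpha=\rho-u+2\sum\beta u\le1.5\rho$. Hence
$$\Big|E-\rho^2-2\sum\beta u^2\Big|\le30\rho^2/M\le0.03\rho^3 .\tag{13}$$
It follows that $0.99\rho^2\le E\le\rho^2+7\rho^3\le2\rho^2$, which closes the induction.

When $u\le\rho/(2M)$ is reached, we have $w>\rho/2$. The earlier rounds with $w\le\rho/2$ have $u^2\ge0.74\rho^2$, and their values of $\beta$ sum to at least $\rho/2-\varepsilon$. Thus $2\sum\beta u^2\ge0.7\rho^3$. By (13), $w^2\ge\rho^2+0.6\rho^3$, and so $\rho+\rho^2/4\le w\le1.5\rho$.

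*The rest of the phase.* If $u^-\le\rho/(2M)$ and $w^-\ge\rho$, then $y_j<\rho/M$. By (12), $\beta=0$, and either $u\le u^-$ or $u\le M\varepsilon$. So $w$ stays constant and $u\le\rho/(2M)$. The piece $l=M$ of stage $j-1$ gives $y_j\ge-\varepsilon$, hence $u\ge-2\varepsilon$.

*The end of the phase.* Throughout the phase the iterates are bounded and $y_{j+1}\ge\rho^2/2$. Thus $h_k=2\lambda^{(k)\top}y$ is bounded away from zero, and so is $\lambda^{(k)}$. The gradients of $g_1,\dots,g_{j+1}$ are independent everywhere, so $\delta_k$ is bounded away from zero as well. By (9), $k_{j+1}$ is finite.

In round $k_{j+1}+1$ a later stage is active and $\|y\|_\infty\le1$. Therefore $h\le2^M\omega_{j+1}$ from that round on. In particular $|y_j|\le\varepsilon$ in that round, so the rotation was complete by round $k_{j+1}$. Phase $j+1$ thus opens with amplitude $w$.

Finally, by (9) and uniqueness, the iterates up to round $k_{j+1}$ are those generated by stages $0,\dots,j$ alone. These stages do not depend on $N>j$, and they determine the end of the rotation. ∎

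**Lemma 7.** *For a suitable $N$, the point $x^{(0)}$ stalls.*

*Proof.* The amplitudes satisfy $1/\rho_{j+1}\le1/\rho_j-1/5$ until one exceeds $3\sigma$. Let $N\le1+M/200$ be the index of that amplitude.

Consider a step of length at most $\varepsilon$ that starts with $x_N>3\sigma$ and ends with $h<2^{M+1}\omega_N$. At its end $|x_{N-1}|\le4\varepsilon$. If it ended with $x_N\le3\sigma$, then $y_N\le4\sigma$, and $y_{N+1}\ge\sigma$ by (11). The only stage-$N$ piece that could be active would be $+\omega_N2^My_{N+1}$, so $\lambda_N\le0\le\lambda_{N+1}$. By (9) and (11), $x_N$ could not have decreased, a contradiction.

Hence the open set $\{x_N>3\sigma,\ h(g(x))<2^{M+1}\omega_N\}$ is invariant and contains $x^{(k_N+1)}$. On it, $h\ge3\sigma\omega_N\ge1/K$. Continuity of the iteration and monotonicity of $h_k$ finish the proof. ∎

### 4.3 Equality constraints

Define the $M\times M$ matrix $B$ by
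$$B_{jk}=\frac{2}{M\sin(\pi(j-k)/M)}\ \text{ if }j-k\text{ is odd},\qquad B_{jk}=0\ \text{ otherwise}.$$
Summing a geometric series shows that $B=-\mathrm i\sum_\vartheta\operatorname{sign}(\vartheta)f_\vartheta f_\vartheta^*$. Here the vectors $f_\vartheta=M^{-1/2}(e^{\mathrm ij\vartheta})_j$, for $\vartheta=\pm\pi/M,\pm3\pi/M,\dots,\pm(M-1)\pi/M$, form an orthonormal basis. Thus $B^\top=-B$ and $B^2=-I$.

All rows of $B$ have the same absolute sum $\ell$, and $\pi^{-1}\ln M\le\ell\le\sqrt M$. Let $U$ be the strictly upper triangular part of $-B$, and let $\bar e=M^{-1/2}(1,\dots,1)^\top$. The entries of $U$ are non-negative, and
$$\|U\|\le\ell,\qquad \bar e^\top U\bar e=\ell/2 .$$

Put $\rho_i=4^{i-p}\sigma$, with $p$ chosen so that $8/\ell\le\rho_1<32/\ell$. Put $\gamma_i=8/(\ell\rho_i)\le1$. The variables are $x=(\xi_1,\dots,\xi_p,u,w)$ with $\xi_i\in\mathbb R^M$, so $m=pM+2\le M^2$. Set $t_i=\bar e^\top\xi_{i+1}$ for $i<p$ and $t_p=u$. Define
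$$g(x)=\big((I+\gamma_1t_1B)\xi_1,\ \dots,\ (I+\gamma_pt_pB)\xi_p,\ \chi(u,w),\ u\big),$$
$$h(y)=\max_j\omega_j|y_j|,\qquad\omega_j=\varepsilon^{2j+2}.$$
This is a model of size $K=4^{3M^3}$. Start with $\xi_1=\rho_1\bar e$ and all other variables zero. Then $\|x^{(0)}\|=O(1/\ln M)$, and all steps have length at most $\varepsilon$.

The weights make the iteration eliminate the components of $g$ one at a time. Let $k_j+1$ be the first round with an active piece of index at least $j$, and put $z^j=x^{(k_j)}$.

Let $\tilde J$ be the Jacobian of the first $pM$ components of $g$. These have pencil norm at most $1$, so the singular values of $\tilde J$ lie in $[\frac12,\frac32]$ when $\|x\|\le\frac14$. In Lemmas 8 and 9, the constants in $O(\cdot)$ do not depend on $\sigma$.

**Lemma 8.** *Let $j\le pM$, $k_j<\infty$ and $\|z^j\|\le1/100$. Put $\alpha=g_j(z^j)$. Then $k_{j+1}<\infty$, the first $j$ components of $g(z^{j+1})$ form a vector of norm $O(\varepsilon)$, and*
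$$z^{j+1}-z^j=-\tilde J(z^j)^\top\mu+O(\alpha^2+\varepsilon),$$
*where $\mu$ is supported on $\{1,\dots,j\}$ and $\|\mu\|=O(|\alpha|+\varepsilon)$.*

*Proof.* We have $\|g\|\le1/\varepsilon$ on the unit ball, so the definition of $k_j$ gives $h_{k_j+1}\le\omega_j(|\alpha|+2\varepsilon)$.

For $k_j<k\le k_{j+1}$, only indices up to $j$ are active. In particular $h_k>0$, so each index is active with at most one sign. Therefore $\sum_{i\le j}|\lambda_i^{(k)}|/\omega_i=\frac12$, which implies
$$\|\lambda^{(k)}\|\ge\omega_j/4.\tag{14}$$
While $\|x^{(k)}\|\le\frac14$, we get $\delta_k\ge\|\lambda^{(k)}\|/2\ge\omega_j/8$. By (9), the total length of these steps is at most $\varepsilon+8(|\alpha|+2\varepsilon)$. Since $|\alpha|\le0.015$, the iterates stay in the ball of radius $1/5$, and $k_{j+1}$ is finite.

Take $\mu=\sum_k\lambda^{(k)}$. The expansion follows from (9) and the Lipschitz continuity of $\tilde J$. Finally $h_{k_{j+1}+1}\le\omega_{j+1}/\varepsilon$, so in that round $|g_i|\le\varepsilon^{2(j-i)+1}$ for $i\le j$. The point $z^{j+1}$ is within $\varepsilon$ of that iterate. ∎

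Eliminating a whole block displaces the next block by a larger amount.

**Lemma 9.** *Let $\sigma$ be sufficiently small. Suppose that at $z^{(i-1)M+1}$ we have $\xi_i=\rho\bar e$ with $\rho_i/2\le\rho\le2\rho_i$, the earlier variables have norm $O(\varepsilon)$, and the later ones vanish. Then at $z^{iM+1}$,*
$$t_i=4\rho^2/\rho_i+O(\rho_i^2).$$
*At that point the variables after $\xi_i$ vanish, except for $\xi_{i+1}=t_i\bar e$ (or $u=t_p$ if $i=p$).*

*Proof.* The last assertion follows from (9), since only gradients of the first $i$ blocks of $g$ are used.

Number the components of block $i$ by $j=1,\dots,M$, and drop the index $i$ from $\xi,t,\gamma$. Let $y^j=(I+\gamma tB)\xi$ be this block of $g$ just before its $j$th component is eliminated. Put $\alpha_j=(y^j)_j$ and $\beta_j=\alpha_j^2+\varepsilon$.

Each matrix $I+\gamma tB$ is $\sqrt{1+\gamma^2t^2}$ times an orthogonal matrix. So Lemma 8 keeps the earlier blocks of variables at norm $O(\varepsilon)$, with a uniform constant. When that lemma applies, the changes during the $j$th elimination satisfy
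$$\Delta t=-b^\top\mu+O(\beta_j),\qquad \Delta y=-(1+\gamma^2t^2)\mu+b\,\Delta t+O(\beta_j).\tag{15}$$
Here $\mu\in\mathbb R^M$ is supported on the first $j$ entries, and
$$b=\gamma B\xi=\frac{\gamma(By^j+\gamma ty^j)}{1+\gamma^2t^2}.$$

The first $j$ entries of $\Delta y$ equal $-\alpha_je_j+O(\varepsilon)$. Restrict (15) to these entries and take the inner product with $b$:
$$\big(1+\gamma^2t^2+\|b_{\le j}\|^2\big)\Delta t=-\alpha_jb_j+O(\beta_j).$$
Since $(By^j)_j=-(Uy^j)_j+O(\varepsilon)$, we obtain
$$\Delta t=\gamma c_j\alpha_j(Uy^j)_j+O(\beta_j),\qquad \|(\Delta y)_{>j}\|\le\|y^j\|\,|\Delta t|+O(\beta_j),\tag{16}$$
where $0<c_j\le1$ and $1-c_j=O(t^2+\|y^j\|^2)$.

Let $R^j=\sum_{l<j}|(y^{l+1}-y^l)_{>l}|$, where absolute values are entrywise and omitted entries are zero. Then
$$|(y^l)_k-\rho\bar e_k|\le (R^j)_k\qquad\text{for }l\le j\text{ and }k\ge l.$$
Assume inductively that $\|R^j\|\le\rho$ and that Lemma 8 applied to the earlier eliminations. Then $\|y^l\|\le3\rho$ for $l\le j$. Since $M\varepsilon\le\rho^2$ and $U$ has non-negative entries,
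$$\sum_{l\le j}\beta_l\le5\rho^2,\qquad \gamma\sum_{l\le j}|\alpha_l(Uy^l)_l|\le\gamma(\rho\bar e+R^j)^\top U(\rho\bar e+R^j)\le64\rho .$$
By (16), the current $t$ is $O(\rho)$. The current point therefore has norm at most $1/100$ for small $\sigma$, and Lemma 8 applies again. Summing (16) now gives $\sum|\Delta t|=O(\rho)$ and $\|R^{j+1}\|=O(\rho^2)\le\rho$. This closes the induction.

Summing (16) over the whole block, with $\|R^M\|=O(\rho^2)$ and $c_j=1-O(\rho^2)$, gives
$$t=\gamma\rho^2\,\bar e^\top U\bar e+O(\gamma\ell\rho^3)+O(\rho^2)=4\rho^2/\rho_i+O(\rho_i^2).\qquad∎$$

**Lemma 10.** *For sufficiently small $\sigma$, the point $x^{(0)}$ stalls.*

*Proof.* Write the amplitude entering block $i$ as $\rho_i(1+\vartheta_i)$, so that $\vartheta_1=0$. While $|\vartheta_i|\le\frac12$, Lemma 9 gives $|\vartheta_{i+1}|\le3|\vartheta_i|+C\rho_i$. Because $\rho_{i+1}=4\rho_i$, induction gives $|\vartheta_i|\le C\rho_i\le\frac18$ for $i\le p+1$, if $\sigma$ is small. Thus $z^{m-1}$ has $3.5\sigma\le u\le4.5\sigma$ and $w=0$. The next iterate lies in the open set
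$$\mathcal T=\{u>3\sigma,\ h(g(x))<2\omega_{m-1}\}.$$

We claim that every proximal sequence starting in $\mathcal T$ keeps $u>2.5\sigma$. Along it $\|(\xi_1,\dots,\xi_p)\|\le\varepsilon$ and $\delta_k\le\varepsilon$. If the claim fails, then $u$ drops by at least $\sigma/2$ over a run of consecutive rounds that all end with $2.4\sigma\le u\le3\sigma$.

In these rounds, (11) gives $\lambda_m=0$ and $\lambda_{m-1}\ge0$. Let $\tilde\lambda$ consist of the first $pM$ entries of $\lambda$. The $\xi$- and $u$-components of (9) give
$$\|\tilde\lambda\|\le2\delta_k,\qquad u^--u\le-0.4\lambda_{m-1}+2\varepsilon\delta_k .$$
Hence $\|\lambda\|\le5\delta_k$. As in (14), $\|\lambda\|\ge\omega_{m-1}/4$, so (9) yields $\sum\delta_k\le40$ over the run. The drop in $u$ is then at most $80\varepsilon<\sigma/2$, a contradiction.

Therefore $h_k\ge2.5\sigma\omega_m\ge1/K$ after entry into $\mathcal T$. Continuity and monotonicity finish the proof. ∎

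*Proof of Theorem 3.* If $n/r$ is below an absolute constant, Example 2 proves both parts. Otherwise choose the largest even $M$ with $CrK^9\le n$, and apply Lemma 5.

For (a), use Lemma 7. There $\ln K=O(M^2)$, so $M\ge c\sqrt L$ and $\theta=O(1/M)=O(1/\sqrt L)$.

For (b), use Lemma 10. There $\ln K=O(M^3)$, so $M\ge cL^{1/3}$ and $\theta=O(1/\ln M)=O(1/(1+\ln L))$. ∎

## 5 Conclusions

The worst-case basin of sequential penalized $r\times r$ SDP has normalized radius of order $1/\sqrt{\ln(en/r)}$. For equality constraints and fixed $r$, the order is $1/\ln\ln n$.

The gap between the two has an unexpected consequence. The inequalities in Lemma 5 are redundant, since they follow from $\zeta=0$. For fixed $r$ and large $n$, deleting them from the instance of Theorem 3(a) leaves a problem covered by Theorem 2. Adding valid inequalities, which strengthens the relaxation, can therefore turn success into failure on an open set of initial points.

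The constants have not been optimized. The counterexamples use widely separated scales, and they concern relaxation (1) without reformulation-linearization cuts. The sharp dependence on $r$ in the equality-constrained case remains open.

## A Properties of the cone $\mathcal C_r$

Random sparse test vectors and restricted-isometry constructions were used to study $\mathcal C_r$ by Blekherman, Dey, Molinaro and Sun [12]. The following proof uses the same two devices.

*Proof of Lemma 1.* Let $Y\in\mathcal C_r$, and choose a symmetric orthogonal $H$ with $\langle H,Y\rangle=\|Y\|_*$. Let $D$ project onto $r-1$ uniformly chosen coordinates, and put $t=(r-1)/n$. Each column of $Z=I-t^{-1/2}DH$ has at most $r$ non-zero entries. Therefore
$$0\le\mathbb E\langle Y,ZZ^\top\rangle=2\operatorname{tr}Y-2\sqrt t\,\|Y\|_*,$$
which is the upper bound.

The bound $\kappa_{n,r}\ge1$ is clear. For the other lower bound, let $G$ be symmetric with zero diagonal and independent random signs above it. A fixed $k\times k$ principal submatrix has norm at most $C(\sqrt k+u)$ with probability at least $1-4e^{-u^2}$ [14, Corollary 4.4.8]. By a union bound, some $G$ has $\|G\|\le C\sqrt n$ and all $r\times r$ principal submatrices of norm at most $\Gamma=C\sqrt{rL}$. Then $Y=(I+G/\Gamma)/n$ lies in $\mathcal C_r$, has trace one, and satisfies
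$$\|Y\|_*\ge\frac{\langle G,Y\rangle}{\|G\|}=\frac{n-1}{\Gamma\|G\|}\ge c\sqrt{\frac n{rL}} .$$

Finally, if $Y\in\mathcal C_r$ and $v$ has at most $r$ non-zero entries, then
$$v^\top Yv\le\Big(\sum_i|v_i|\sqrt{Y_{ii}}\Big)^2\le r\sum_iv_i^2Y_{ii}.$$
Hence $r\operatorname{Diag}(Y)-Y\in\mathcal C_r$. ∎
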